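# A Short Proof of the Formulation Hierarchy for the Generalized Hop-Constrained Minimum Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leitner compared fourteen integer programming formulations of the generalized hop-constrained minimum spanning tree problem by their linear programming bounds. His hierarchy consists of nineteen strict dominance relations and four incomparabilities. We give a short, self-contained proof of all of them, after correcting the index range of one family of cuts that is infeasible as printed in the preprint. Dominance follows by summing over clusters. All separations come from one weighted tree, read in three ways, and one instance with five nodes.

**Keywords.** Integer programming, Generalized network design, Hop-constraints, Layered graph, Linear programming relaxation

## 1 Introduction

In the generalized minimum spanning tree problem [5], the nodes of a graph are grouped into clusters, and one representative of each cluster has to be connected. Pop [6] modeled this problem on the graph obtained by contracting the clusters. For spanning trees of bounded depth, Gouveia et al. [2] obtained strong formulations from directed cuts in a layered graph. See [1] for a survey of this technique and [3] for a comparison of node-oriented alternatives.

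Leitner [4] joined the two lines of work in the *Generalized Hop-Constrained Minimum Spanning Tree Problem (GHMSTP)*. An instance consists of a graph $G=(V,E)$ with edge costs $c\ge 0$, a partition of $V$ into clusters $V_1,\dots,V_K$, and a hop limit $H$. Call a tree in $G$ a *generalized tree* if it contains exactly one node of each cluster, and direct it away from its node in $V_1$. The task is to find a cheapest generalized tree of depth at most $H$.

The main theoretical result of [4] is a hierarchy of fourteen formulations with respect to their linear programming (LP) bounds, stated there as Theorems 4.1–4.6. Four example solutions with big-$M$ costs (Figures 6–9) are used for seven strict relations and for one direction of the incomparabilities. The other direction is deduced from the literature, and the remaining twelve strict relations are stated without explicit proof. All our references to [4] concern the text and figure captions of the preprint of January 12, 2015. We have not compared it with the journal version.

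**Scientific contribution.** We prove the whole hierarchy, with the correction explained in Section 3, and use no external result. The simplification lies in the separations, which we do not treat pair by pair. We fix one weighted tree in the layered graph and vary which of its nodes stand for the same node of $G$. The three resulting instances share one fractional solution and one lower bound argument, a cut containing a single arc. Together with a five-node instance, they settle all 23 relations.

The summation argument for dominance is Leitner's. So is the idea behind the five-node instance, namely that aggregation can hide a path that is too long [4, Figures 7 and 9]. Our instance $I_1$ takes over the role of his Figure 6. The effect shown by $I_3$, that layered cuts help even when all clusters are singletons, is known from [2, 7].

**Notation.** The set $A$ contains both orientations of each edge, except for arcs with head in $V_1$. Variables of missing arcs are zero. We write $f[S]=\sum_{e\in S}f_e$. In any digraph, $\delta^-(W)$ is the set of arcs entering $W$, and $\delta(U,W)$ is the set of arcs from $U$ to $W$. Since only LP relaxations are considered, all variables range over $[0,1]$.

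## 2 Layered Graph Models

Every formulation minimizes $\sum_{(u,v)\in A}c_{uv}x_{uv}$. Its arc variables $x$ and node variables $z$ satisfy

$$
\begin{aligned}
z[V_i]&=1 && 1\le i\le K,\\
x[\delta^-(u)]&=z_u && u\in V\setminus V_1,\\
x_{uv}+x_{vu}&\le z_u && u\in V,\ \{u,v\}\in E.
\end{aligned}\tag{B}
$$

The *cluster graph* $G_{\rm C}$ has nodes $1,\dots,K$ and an arc $(i,j)$ whenever $\delta(V_i,V_j)\neq\emptyset$. Throughout, we abbreviate
$$y_{ij}=x[\delta(V_i,V_j)].$$
The *node cuts*, *cluster cuts* and *global cuts* are

$$x[\delta^-(W)]\ge z_u\qquad u\in W\subseteq V\setminus V_1,\tag{NC}$$

$$x[\delta^-(W)]\ge 1\qquad W\subseteq V\setminus V_1,\ W\text{ contains a cluster},\tag{CC}$$

$$y[\delta^-(W)]\ge 1\qquad \emptyset\ne W\subseteq\{2,\dots,K\}.\tag{GC}$$

The *layered graph* $G_{\rm L}$ has a copy $u_0$ of each $u\in V_1$ and copies $u_1,\dots,u_H$ of every other node $u$. It has an arc $(u_h,v_{h+1})$, with variable $X^h_{uv}$, whenever $(u,v)\in A$ and both copies exist. These variables are linked to $x$ either arc by arc or globally:

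$$\sum_h X^h_{uv}=x_{uv}\qquad (u,v)\in A,\tag{XA}$$

$$\sum_h\sum_{u\in V_i,\,v\in V_j}X^h_{uv}=y_{ij}\qquad (i,j)\text{ an arc of }G_{\rm C}.\tag{XG}$$

The *predecessor constraints* are

$$\sum_{u\notin V_l}X^{h-1}_{uv}\ \ge\ \sum_{w\in V_l}X^h_{vw}\qquad v\notin V_1,\ 1\le h<H,\ 1\le l\le K.\tag{XP}$$

For node sets $W$ of $G_{\rm L}$ that avoid layer $0$, the *layered node cuts* and *layered cluster cuts* are

$$X[\delta^-(W)]\ge z_u\qquad W\text{ contains all copies of }u,\tag{LNC}$$

$$X[\delta^-(W)]\ge 1\qquad W\text{ contains all copies of all nodes of some cluster}.\tag{LCC}$$

This gives eight formulations.

- $\mathrm L_x$ consists of (B), (NC), (XA) and (XP). Adding (LNC), (CC), or both gives $\mathrm L_x^c$, $\mathrm L_x^+$ and $\mathrm L_x^{c,+}$, respectively. Adding (LCC) to the last one gives $\mathrm L_x^{c,++}$.
- $\mathrm L_y$ consists of (B), (GC), (XG) and (XP). Adding (LNC) gives $\mathrm L_y^c$, and adding (LCC) as well gives $\mathrm L_y^{c,+}$.

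In [4], the $y_{ij}$ are variables defined by the equation above, and $y[\delta^-(j)]=1$ is also imposed for $j\ne1$. This changes nothing. By (B), the arcs with head in $V_j$ have total value one. Hence $y\le 1$ and $y[\delta^-(j)]\le1$, and (GC) gives equality.

## 3 Layered Cluster Graph Models

The *layered cluster graph* $G_{\rm CL}$ is the layered graph of $G_{\rm C}$, with root $1_0$ and arc variables $Y^h_{ij}$. Its linking constraints, predecessor constraints and *layered global cuts* are

$$\sum_hY^h_{ij}=y_{ij}\qquad (i,j)\text{ an arc of }G_{\rm C},\tag{YG}$$

$$\sum_{i\ne l}Y^{h-1}_{ij}\ge Y^h_{jl}\qquad (j_h,l_{h+1})\text{ an arc of }G_{\rm CL},\ h\ge1,\tag{YP}$$

$$Y[\delta^-(W)]\ge1\qquad 1_0\notin W,\ \{j_1,\dots,j_H\}\subseteq W\text{ for some }j\ne1.\tag{LGC}$$

This gives six further formulations.

- $\mathrm{CL}_x$ consists of (B), (NC), (YG) and (YP). Adding (LGC), (CC), or both gives $\mathrm{CL}_x^c$, $\mathrm{CL}_x^+$ and $\mathrm{CL}_x^{c,+}$, respectively.
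- $\mathrm{CL}_y$ consists of (B), (GC), (YG) and (YP). Adding (LGC) gives $\mathrm{CL}_y^c$.

The equations $\sum_hY[\delta^-(j_h)]=1$ for $j\neq1$, which are also listed in [4], follow from (B) and (YG).

The cuts (LGC) are inequalities (27) of [4], where they are printed for every nonempty $W$ avoiding $1_0$. That range cannot be intended: for $H\ge2$, the sets $\{j_1\}$ and $\{j_2\}$ would contradict the equations just mentioned. We use the range of a layered cluster cut, which is how Table 1 of [4] classifies these inequalities.

## 4 Polyhedral Comparison

Let $v(M)$ be the optimal value of the LP relaxation of formulation $M$. We write $M\succ M'$ if $v(M)\ge v(M')$ on every instance and $v(M)>v(M')$ on at least one. Two formulations are *incomparable* if each has the larger value on some instance. Parts (i)–(vi) below are Theorems 4.1–4.6 of [4].

**Theorem 4.1.** *The formulations defined in Sections 2 and 3 are related as follows.*

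(i) $\mathrm L_x^{c,++}\succ\mathrm L_x^{c,+}\succ\mathrm L_x^{c}\succ\mathrm L_x$, $\quad\mathrm L_x^{c,+}\succ\mathrm L_x^{+}\succ\mathrm L_x$, *and* $\ \mathrm L_y^{c,+}\succ\mathrm L_y^{c}\succ\mathrm L_y$.

(ii) $\mathrm{CL}_x^{c,+}\succ\mathrm{CL}_x^{c}\succ\mathrm{CL}_x$, $\quad\mathrm{CL}_x^{c,+}\succ\mathrm{CL}_x^{+}\succ\mathrm{CL}_x$, *and* $\ \mathrm{CL}_y^{c}\succ\mathrm{CL}_y$.

(iii) $\mathrm L_x^{+}\succ\mathrm L_y$, $\quad\mathrm L_x^{c,+}\succ\mathrm L_y^{c}$, *and* $\ \mathrm L_x^{c,++}\succ\mathrm L_y^{c,+}$.

(iv) $\mathrm{CL}_x^{+}\succ\mathrm{CL}_y$ *and* $\mathrm{CL}_x^{c,+}\succ\mathrm{CL}_y^{c}$.

(v) $\mathrm L_x\succ\mathrm{CL}_x$ *and* $\mathrm L_x^{c,++}\succ\mathrm{CL}_x^{c,+}$.

(vi) *Each of* $\mathrm L_x^c$, $\mathrm{CL}_x^c$ *is incomparable with each of* $\mathrm L_x^+$, $\mathrm{CL}_x^+$.

The proof uses one lemma for dominance and one for separation.

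**Lemma 4.2.** *Given $x$ and $X$, put $Y^h_{ij}=\sum_{u\in V_i,\,v\in V_j}X^h_{uv}$. Then*
$$\text{(CC)}\Rightarrow\text{(GC)},\qquad \text{(LCC)}\Rightarrow\text{(LGC)},\qquad \text{(XA)}\Rightarrow\text{(XG)}\Rightarrow\text{(YG)},\qquad \text{(XP)}\Rightarrow\text{(YP)}.$$

*Proof.* A cut in $G_{\rm C}$ or $G_{\rm CL}$ has the same value as its preimage in $(V,A)$ or $G_{\rm L}$. This gives the first two implications. Summing (XA) over $\delta(V_i,V_j)$ gives (XG), which is (YG) by the definition of $Y$. Summing (XP) over $v\in V_j$ gives (YP). □

We also use the validity of the constraints. The incidence vector $(x,z)$ of a generalized tree satisfies (B), (NC) and (CC). If its depth is at most $H$, then placing each node on the layer given by its depth yields an $X$ satisfying (XA), (XP), (LNC) and (LCC). Indeed, the cuts hold because every selected node is reached from the root, and (XP) holds because the neighbors of a node lie in different clusters. By linearity, these statements extend to averages of trees.

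Now let $R$ be the weighted tree in Figure 1.

```
layer   0       1       2       3

        r ──┬── a ──┬── p ───── t
            │       └── q ───── t'
            └── s ───── a' ─┬── p'
                            └── q'
```

*Figure 1: The tree $R$, directed away from $r$. Arc $(r,s)$ has weight $1$, and all other arcs have weight $1/2$.*

We define four instances, each with $V_1=\{r\}$. In the first three, edge $ra$ costs $1$ and all other edges cost $0$.

- $I_1$ is the undirected tree underlying $R$, with clusters $\{r\},\{s\},\{a,a'\},\{p,p'\},\{q,q'\},\{t,t'\}$ and $H=4$.
- $I_2$ arises from $I_1$ by identifying $a'=a$, $p'=p$, $q'=q$, merging parallel edges, and setting $H=3$.
- $I_3$ arises from $I_2$ by also identifying $t'=t$. Its graph consists of the triangle $r,s,a$ and the cycle $a,p,t,q$. It is the cluster graph of all three instances.
- $I_4$ has clusters $\{r\},\{s\},\{a,a'\},\{t\}$ and $H=2$. Its edges are $ra,rs,sa',a't$ of cost $0$ and $rt,at$ of cost $1$.

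Each instance $I_k$ detects a set $F_k$ of constraint families:
$$
\begin{aligned}
F_1&=\{\text{(CC), (LCC)}\}, & F_2&=\{\text{(LCC), (LGC)}\},\\
F_3&=\{\text{(LNC), (LCC), (LGC)}\}, & F_4&=\{\text{(XA)}\}.
\end{aligned}
$$

**Lemma 4.3.** *Let $M$ be one of the fourteen formulations and $1\le k\le4$. On $I_k$ we have $v(M)=1$ if the definition of $M$ includes a family from $F_k$, and $v(M)\le1/2$ otherwise.*

*Proof.* Every instance has a feasible tree of cost $1$. For $k\le3$ take $T=\{rs,ra,ap,aq,pt\}$, and for $k=4$ take $S=\{rs,ra,at\}$. Hence $v(M)\le 1$. We show that each family in $F_k$ forces cost at least $1$, and that some point $(x,z,X,Y)$ of cost $1/2$ satisfies all families outside $F_k$.

*Lower bound for $k\le3$.* A family in $F_k$ consists of cuts in one of the digraphs $(V,A)$, $G_{\rm L}$, $G_{\rm CL}$. Let $\alpha$ be the unique arc representing $(r,a)$ in that digraph. No other arc of $A$ joins the clusters of $r$ and $a$, so by the linking constraints the variable of $\alpha$ equals $x_{ra}$.

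Let $W$ be the set of nodes that cannot be reached from the root without $\alpha$. Then $W$ contains all nodes representing $t$ or $t'$. For $k=1$ this holds because $G$ is a tree. For $k=2,3$ it holds because the digraph is layered with $H=3$, while the detour through $s$ needs four arcs. Only $\alpha$ can enter $W$, so the cut for $W$ gives $x_{ra}\ge1$. For (LNC) we use here that $z_t=1$ in $I_3$.

*Fractional point for $k\le3$.* Place $R$ in $G_{\rm L}$ as in Figure 1. Let $X$ be given by its weights, with zero on all other arcs. Define $x$ by (XA), and put $z_u=1/|V_i|$ for $u\in V_i$. The cost is $x_{ra}=1/2$.

Every node $u\neq r$ is entered with total value $z_u$. No edge is used in both directions, arcs of value $1$ join singleton clusters, and all other used arcs have value $1/2$. Thus (B) holds. In $R$, weights do not increase along directed paths, and the neighbors of each node lie in different clusters. Thus (XP) holds. Lemma 4.2 gives (XG) and a vector $Y$ satisfying (YG) and (YP). It remains to check the cuts.

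- *(NC) and (LNC) for $k=1,2$.* A node $u\ne r$ that has not been identified with another receives a flow of $z_u$ along its path in $R$. An identified node $u=u'$ receives $1/2$ along each of the paths to $u$ and $u'$, which are arc-disjoint in $R$. These flows respect the capacities $X$ in $G_{\rm L}$, and hence $x$ in $(V,A)$. So both families hold.
- *(NC), (CC) and (GC) for $k=2,3$.* Here $(x,z)$ is the average of the generalized trees $T$ and $T'=\{rs,sa,ap,aq,qt'\}$, so these cuts hold.
- *(GC) and (LGC) for $k=1$.* The vector $y$ is the same as for $k=3$. It is therefore the average of $T$ and $T'$, viewed as spanning trees of $G_{\rm C}$, and (GC) holds. Both trees have depth at most $4=H$. Replace $Y$ by the average of their embeddings in $G_{\rm CL}$. This satisfies (YG), (YP) and (LGC), by validity applied to $G_{\rm C}$ with singleton clusters. The replacement is allowed because no constraint involves both $X$ and $Y$.

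*Lower bound for $k=4$.* Every formulation with (XA) also has (XP). The only layered copy of $(a',t)$ leaves $a'_1$, which has no entering arc. Hence $x_{a't}=0$, and (B) gives $x_{rt}+x_{at}=1$.

*Fractional point for $k=4$.* Average the feasible trees $S$ and $S'=\{rs,sa',rt\}$. The resulting point $(x,z,X,Y)$ satisfies all families. Now move the value $1/2$ from $x_{at}$ to $x_{a't}$. The cost drops to $1/2$, while $y,z,X,Y$ are unchanged. So only (B), (NC) and (CC) need checking.

Indegrees are unchanged and $x_{a't}=1/2=z_{a'}$, which gives (B). For the cuts, $s$ receives one unit of flow along $(r,s)$. The cluster $\{a,a'\}$ receives $1/2$ along each of the arc-disjoint paths $(r,a)$ and $(r,s,a')$. The node $t$ receives $1/2$ along each of the arc-disjoint paths $(r,t)$ and $(r,s,a',t)$. Thus (NC) and (CC) hold. □

Table 1 records Lemma 4.3 for all formulations.

*Table 1: The set $\sigma(M)$ of indices $k$ with $v(M)=1$ on $I_k$. For all other $k$, $v(M)\le1/2$ on $I_k$.*

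| $M$ | $\sigma(M)$ | $M$ | $\sigma(M)$ |
|---|---|---|---|
| $\mathrm L_x$ | $\{4\}$ | $\mathrm{CL}_x$ | $\emptyset$ |
| $\mathrm L_x^c$ | $\{3,4\}$ | $\mathrm{CL}_x^c$ | $\{2,3\}$ |
| $\mathrm L_x^+$ | $\{1,4\}$ | $\mathrm{CL}_x^+$ | $\{1\}$ |
| $\mathrm L_x^{c,+}$ | $\{1,3,4\}$ | $\mathrm{CL}_x^{c,+}$ | $\{1,2,3\}$ |
| $\mathrm L_x^{c,++}$ | $\{1,2,3,4\}$ | | |
| $\mathrm L_y$ | $\emptyset$ | $\mathrm{CL}_y$ | $\emptyset$ |
| $\mathrm L_y^c$ | $\{3\}$ | $\mathrm{CL}_y^c$ | $\{2,3\}$ |
| $\mathrm L_y^{c,+}$ | $\{1,2,3\}$ | | |

*Proof of Theorem 4.1.* Consider a claimed relation $M\succ M'$. In (i) and (ii), $M$ contains all constraints of $M'$. In (iii)–(v), Lemma 4.2 turns a feasible point of $M$ into a feasible point of $M'$ with the same $x$, where the variable bounds hold since $Y^h_{ij}\le y_{ij}\le1$. So $v(M)\ge v(M')$ on every instance. In each case Table 1 shows $\sigma(M)\supsetneq\sigma(M')$, so the inequality is strict on some $I_k$.

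For (vi), $\mathrm L_x^+$ and $\mathrm{CL}_x^+$ have value $1$ on $I_1$, while $\mathrm L_x^c$ and $\mathrm{CL}_x^c$ have value at most $1/2$. On $I_3$ the roles are exchanged. □

## 5 Conclusions

With the layered global cuts indexed as in Section 3, the hierarchy of [4] follows from summation over clusters and two half-integral constructions. The proof also shows that every separation in Theorem 4.1 occurs on a feasible instance with at most ten nodes, costs in $\{0,1\}$ and $H\le4$. On that instance one formulation attains the integer optimum, while the other attains at most half of it.
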